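# Effect of Linearly Acting Units on Local Minima in Deep Learning

Claude

*Autonomous unpublished manuscript*

**In this paper, we determine how many linearly acting units a deep neural network needs for its local minima to be no worse than linear regression, when nothing is assumed about the edges. One such unit per layer and per output is known to suffice if these units send no signal to the other hidden units. Without this separation, a ReLU network of width $d$ with one output can afford only $d-1$ nonlinear units in total. With $d-1$ of them, every local minimum is as good as regression on all layers at once. With $d$ of them, a differentiable local minimum can explain almost none of a target that linear regression explains almost entirely. For general widths, we obtain three different conditions, governing all local minima, differentiable local minima, and local minima that cannot be escaped along a plateau. For scalar-output ReLU networks with a nonlinear last hidden layer, at least four inputs, and at least four linear units per layer, each condition is necessary and sufficient.**

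## 1 Introduction

A modest requirement on a trained neural network is that it fit the data at least as well as a linear model. Local minima do not always meet it, because rectified linear units (ReLUs) can be inactive on the samples that matter (Swirszcz, Czarnecki, & Pascanu, 2016). At the other extreme, there are local minima at which all units are active and the network reproduces linear regression (Yun, Sra, & Jadbabaie, 2019b; Goldblum, Geiping, Schwarzschild, Moeller, & Goldstein, 2020).

The known guarantees between these extremes rely on a linear route through the network. Deep linear networks have no poor local minima (Kawaguchi, 2016; Laurent & von Brecht, 2018). Local minima with one residual block are no worse than linear predictors (Shamir, 2018; Kawaguchi & Bengio, 2019), and Yun, Sra, and Jadbabaie (2019a) gave sufficient conditions for several blocks. Skip connections also remove spurious minima in a planar shallow model (Zimmermann, Balakin, Grillo, & Loho, 2026). Kawaguchi, Huang, and Kaelbling (2019a, 2019b) observed that an ordinary network can contain a linear route, made of units that are active on the whole training set. They proved that one such unit per layer and per output makes every differentiable local minimum as good as regression on all layers.

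Their theorem also assumes *weak separation*: every edge from these units to the other hidden units has weight zero. The two assumptions are of different kinds. Being active on the training set is an open condition, whereas separation is destroyed by an arbitrarily small change of the weights. It is therefore natural to ask whether linearly acting units give the guarantee by themselves, and how many are needed.

This paper answers that question. The required number grows with the number of nonlinear units in the other layers, so that added depth can destroy the guarantee. It also depends on which local minima are considered. In particular, nondifferentiable local minima, which Kawaguchi et al. (2019a) left open, obey a strictly more demanding condition than differentiable ones.

## 2 Preliminaries

We first fix the training problem and the baselines.

**2.1 Problem Formulation.** Let $X\in\mathbb R^{m\times d_x}$ and $Y\in\mathbb R^{m\times d_y}$ hold $m$ inputs and targets. Consider a fully connected network with hidden widths $d_1,\dots,d_H$ and weights $\theta=(W^{(1)},\dots,W^{(H+1)})$:

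$$\Phi^{(0)}:=X,\qquad G^{(l)}:=\Phi^{(l-1)}W^{(l)},\qquad \Phi^{(l)}:=\sigma^{(l)}(G^{(l)}),\qquad \hat Y:=G^{(H+1)}.$$

Each hidden unit applies $z\mapsto\max(az,z)$ with its own $a\le1$. This covers ReLUs, leaky ReLUs, and the absolute value. The loss is

$$L(\theta):=\tfrac12\|\hat Y-Y\|_F^2. \tag{2.1}$$

We call a local minimum *differentiable* if no hidden preactivation is zero there. A unit *acts linearly* if its preactivation is strictly positive on every sample.

**2.2 Additional Notation.** Let $P_N[M]$ project onto the orthogonal complement of the column space of $M$. The optimal losses of linear regression and of regression on layers $t,\dots,H$ are

$$L_{\rm lin}:=\tfrac12\|P_N[X]Y\|_F^2,\qquad L_t(\theta):=\tfrac12\big\|P_N\big[[\Phi^{(t)}\ \cdots\ \Phi^{(H)}]\big]Y\big\|_F^2.$$

Thus $L_0(\theta)\le L_{\rm lin}$. For $0<\varepsilon<1/2$, a local minimum is *$\varepsilon$-poor* if

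$$L(\theta)>(1-\varepsilon)\tfrac12\|Y\|_F^2\qquad\text{and}\qquad L_{\rm lin}<\varepsilon\,\tfrac12\|Y\|_F^2. \tag{2.2}$$

This is the worst failure possible, because optimality of the last layer gives $L(\theta)\le\frac12\|Y\|_F^2$ at every local minimum.

## 3 Networks of Constant Width with Scalar-Valued Output

We begin with the case in which the answer is a single count. In this section, $d_y=1$, $d_1=\dots=d_H=d$, and all units are ReLUs.

**3.1 Analysis with ReLU Activations.** Proposition 1 shows that the guarantee depends on the total number of nonlinear units and hardly at all on their positions.

**Proposition 1.** *The following two statements hold.*

*i. If all but at most $d-1$ hidden units act linearly at a local minimum $\theta$, then $L(\theta)=L_0(\theta)\le L_{\rm lin}$.*

*ii. Let $d_x\ge4$. Select any $d$ or more hidden units, with at most $d-4$ in each layer and at least one in layer $H$. For every $\varepsilon$, some data set has an $\varepsilon$-poor differentiable local minimum at which the selected units change sign on the data and all other units act linearly.*

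Proposition 1 follows from theorems 1 and 2 below (see section B.3). The idea behind part i is that each nonlinear unit reads only one linear combination of the signals in any earlier layer. If there are fewer than $d$ such units, some direction in each layer is read by none of them. These directions play the role of separated units. Moving along them changes no nonlinear preactivation, so differentiability is irrelevant.

**3.2 Mechanism of a Poor Local Minimum.** For part ii, let the target be nearly equal to an input coordinate that the network currently ignores. To use this coordinate, the network must write it into the linear units, with some strength $\alpha$, and read the linear units into the output, with some strength $\beta$. This lowers the loss by $O(\alpha\beta)$.

With $d$ nonlinear units, both actions can be made costly. Every written signal disturbs a later nonlinear unit, and every read picks up an unwanted earlier feature. We detect the first effect with samples of small scale $\delta$. We detect the second with samples of large scale $\kappa$, on which both the target and the ignored coordinate vanish. Neither group obstructs linear regression, and near the current weights,

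$$L\ \ge\ 1-C\alpha\beta+c\,\delta^2\alpha^2+c\,\kappa^2\beta^2. \tag{3.1}$$

The current loss is $1$, so we have a local minimum once $\kappa\delta$ is large.

## 4 Deep Nonlinear Neural Networks with Local Structure

We now allow arbitrary widths, arbitrary $d_y$, and all the activations of section 2.1.

**4.1 Model and Notation.** Write $d_l=n_l+u_l$. Call the first $n_l$ units of layer $l$ *linear* and the other $u_l$ units *free*. Let $\Theta$ be the open set of parameters at which all linear units act linearly. Nothing is required of the free units or of the edges. Define

$$p_l:=d_x+\sum_{j=1}^{l-1}u_j,\qquad q_l:=d_y+\sum_{j=l+1}^{H}u_j. \tag{4.1}$$

Here, $p_l$ counts the signals created before layer $l$, and $q_l$ counts the signals consumed after it.

**Definition 1.** *Hidden layer $l$ is forward wide if $n_l\ge p_l$, and backward wide if $n_l\ge q_l$.*

A local minimum may lie on a plateau that has an exit elsewhere. The next definition excludes this.

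**Definition 2.** *A local minimum $\theta\in\Theta$ is a trap if every point joined to $\theta$ by a path of constant loss in $\Theta$ is also a local minimum.*

**4.2 Theoretical Result.** Theorem 1 gives one condition for each kind of local minimum.

**Theorem 1.** *For every data set, $L(\theta)=L_0(\theta)\le L_{\rm lin}$ holds*

*i. at every local minimum $\theta\in\Theta$, if all layers are backward wide;*

*ii. at every differentiable local minimum $\theta\in\Theta$, if all layers are backward wide or all layers are forward wide;*

*iii. at every trap $\theta\in\Theta$, if each layer is backward wide or forward wide.*

Part i has a gradual form. Let $\rho_j\le u_j$ be the rank of the block of $W^{(j)}$ that joins linear units to free units.

**Proposition 2.** *Let $\theta\in\Theta$ be a local minimum, and let $0\le t\le H$. If $n_l\ge d_y+\sum_{j=l+1}^{H}\rho_j$ for all $t<l\le H$, then $L(\theta)=L_t(\theta)$.*

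The proofs are in appendix A. Weak separation is the case $\rho_j=0$. Hence, proposition 2 recovers the regression bound in theorem 2 of Kawaguchi et al. (2019a), for strictly active units, and extends it to nondifferentiable local minima. The proofs also apply when the linear units have identity activations. With no free units, theorem 1ii then becomes the theorem of Laurent and von Brecht (2018) for the squared loss.

These proofs adapt known ideas. Perturbing a local minimum without changing its output is the method of Kawaguchi (2016) and Kawaguchi et al. (2019a). The closest precedent for part i is due to Yun et al. (2019a), who use a direction that later residual blocks do not read. They assume identity skip connections, twice differentiability, and a full-rank last representation. The rank-raising moves in part iii follow Venturi, Bandeira, and Bruna (2019) and Nguyen (2019).

## 5 Deep Nonlinear Neural Networks with Too Few Linear Units

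Since the conditions of theorem 1 come from counting dimensions, one might expect them to be pessimistic. Our main result is that none of them can be weakened by a single unit.

**5.1 Theoretical Result.** Theorem 2 is the converse of each part of theorem 1.

**Theorem 2.** *Consider a ReLU network with $d_y=1$, $d_x\ge4$, $u_H\ge1$, and $n_l\ge4$ for all $l$. For every $\varepsilon$, the following hold.*

*i. If some layer is not backward wide, then some data set has an $\varepsilon$-poor local minimum in $\Theta$.*

*ii. If some layer is not backward wide and some layer is not forward wide, then some data set has an $\varepsilon$-poor differentiable local minimum in $\Theta$.*

*iii. If some layer is neither backward wide nor forward wide, then every data set in some nonempty open set has an $\varepsilon$-poor differentiable trap in $\Theta$.*

*In each case, every free unit changes sign on the data.*

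The proof is in appendix B. By the last assertion, these minima have no dead units.

The proof eliminates the linear units. What remains is a densely connected network with one rank constraint per layer, as in the realization theory of time-varying linear systems (Dewilde & van der Veen, 1998). Rank constraints are known to create local minima in weighted low-rank approximation (Srebro & Jaakkola, 2003). The difference between parts ii and iii parallels the difference between critical points in parameter space and in function space (Trager, Kohn, & Bruna, 2020). We recover weights from the places where units switch, an idea from the literature on identifiability (Rolnick & Kording, 2020; Grillo & Montúfar, 2026).

**5.2 Effect of Depth and of Differentiability.** Two corollaries show that the three conditions are different.

**Corollary 1.** *Consider a ReLU network with $d_y=1$, $d_x\ge4$, constant width $d\ge\max(5,d_x)$, and one free unit per layer. Some data set has a local minimum in $\Theta$ worse than linear regression if and only if $H\ge d$. Some data set has such a trap if and only if $H\ge2d-d_x$.*

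**Corollary 2.** *Consider a ReLU network with $d_x=4$, $d_y=1$, $H=2$, and $(n_1,u_1,n_2,u_2)=(4,1,5,4)$. On every data set, all differentiable local minima in $\Theta$ are no worse than linear regression. Yet for every $\varepsilon$, some data set has an $\varepsilon$-poor local minimum in $\Theta$.*

Thus, differentiability can be dropped from the regression bound under weak separation, but not in general.

Theorem 2 has several limitations. It is proved for ReLUs and one output, and it does not cover layers with fewer than four linear units. The data sets are constructed for the purpose, and we show that they fill an open set only in part iii. Finally, traps are defined relative to $\Theta$, so a path on which a linear unit turns nonlinear may still escape.

## 6 Conclusion

We have characterized when linearly acting units, with no assumption on the edges, force local minima to be as good as linear regression. Separation allows a fixed number of linear units to serve a network of any depth. Without it, the guarantee for all local minima costs one linear unit for every later nonlinear unit. At constant width, this means that the whole network must have fewer nonlinear units than one layer has units. Weaker conditions govern differentiable local minima and traps, and all three are exact in the setting of theorem 2. The exact conditions for vector-valued outputs, and for almost every data set, remain open.

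## Appendix A: Proofs for the Guarantees

Let $r:=\hat Y-Y$. The columns of $\hat Y$ lie in the column space of $\Phi^{(H)}$. Hence $L(\theta)=L_t(\theta)$ as soon as $(\Phi^{(j)})^\top r=0$ for all $j\ge t$.

Let $\mathcal S_l$ be the column space of $[\Phi^{(0)}\ \cdots\ \Phi^{(l-1)}]$. On $\Theta$, it is spanned by the columns of $X$ and the outputs of the free units before layer $l$. Therefore $\dim\mathcal S_l\le p_l$. The linear columns of $\Phi^{(l)}$ lie in $\mathcal S_l$.

Let $E_l\subseteq\mathbb R^{d_l}$ be the coordinate subspace of the linear units. We repeatedly use the fact that a point sufficiently near a local minimum, with the same loss, is a local minimum.

**A.1 Proof of Proposition 2.** Define

$$V_H:=E_H,\qquad V_l:=\{v\in E_l:(W^{(l+1)})^\top v\in V_{l+1}\}.$$

The condition $(W^{(l+1)})^\top v\in E_{l+1}$ has codimension $\rho_{l+1}$ in $E_l$. By induction, $V_l$ has codimension at most $\sum_{j=l+1}^H\rho_j$ in $E_l$. Thus $\dim V_l\ge d_y$ for $l>t$.

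We prove by downward induction on $j$ that $(\Phi^{(j)})^\top r=0$ at every local minimum in $\Theta$ with $\dim V_l\ge d_y$ for all $l>j$. For $j=H$, this is stationarity in $W^{(H+1)}$, in which $L$ is quadratic.

Let $j<H$ and $M:=W^{(j+2)}\cdots W^{(H+1)}$. For $v\in V_{j+1}$ and small $w$, replace $W^{(j+1)}$ by $W^{(j+1)}+wv^\top$. By the definition of the spaces $V_l$, no free preactivation changes. The matrix $\Phi^{(j+1)}$ changes by exactly $\Phi^{(j)}wv^\top$, and $\hat Y$ changes by exactly $\Phi^{(j)}wv^\top M$.

If $v\mapsto M^\top v$ maps $V_{j+1}$ onto $\mathbb R^{d_y}$, stationarity under these changes gives $(\Phi^{(j)})^\top r=0$.

Otherwise, since $\dim V_{j+1}\ge d_y$, some nonzero $v\in V_{j+1}$ has $M^\top v=0$. The perturbed point is then a local minimum with the same residual and the same later weights. The inductive hypothesis at both points gives

$$(\Phi^{(j+1)})^\top r=0=(\Phi^{(j+1)}+\Phi^{(j)}wv^\top)^\top r.$$

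Since this holds for all small $w$, we obtain $(\Phi^{(j)})^\top r=0$. □

**A.2 Proof of Theorem 1.** Part i is proposition 2 with $t=0$ and $\rho_j\le u_j$.

*Part ii.* By part i, we may assume that all layers are forward wide. Let $\Gamma^{(l)}$ be the gradient of $L$ with respect to $G^{(l)}$, so that $\Gamma^{(H+1)}=r$. At a differentiable local minimum,

$$(\Phi^{(l-1)})^\top\Gamma^{(l)}=0\qquad\text{for }1\le l\le H+1. \tag{A.1}$$

We prove by induction on $l$ that the columns of $\Gamma^{(l)}$ are orthogonal to $\mathcal S_l$ at every differentiable local minimum in $\Theta$. The case $l=1$ is equation A.1, and the case $l=H+1$ is the desired statement.

Assume the claim for $l$. By equation A.1, it suffices to show that $\Gamma^{(l+1)}$ is orthogonal to $\mathcal S_l$. If the linear columns of $\Phi^{(l)}$ span $\mathcal S_l$, this also follows from equation A.1.

Otherwise, they are dependent, because $n_l\ge\dim\mathcal S_l$. Choose a nonzero $v\in E_l$ with $\Phi^{(l)}v=0$. Adding $vw^\top$ to $W^{(l+1)}$ changes no preactivation, so for small $w$ it gives another differentiable local minimum. It leaves $\Gamma^{(l+1)}$ unchanged and adds $\Gamma^{(l+1)}wv^\top$ to $\Gamma^{(l)}$. The inductive hypothesis at both points shows that $\Gamma^{(l+1)}w$ is orthogonal to $\mathcal S_l$ for all small $w$. This completes the induction.

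*Part iii.* Let $t$ be the last layer that is not backward wide; if there is none, use part i. Then $p_t\le n_t<q_t$. For $l\le t$, we have $p_l\le p_t<q_t\le q_l$, and so $n_l\ge\min(p_l,q_l)=p_l$. Thus, layers $1,\dots,t$ are forward wide.

We treat $l=1,\dots,t$ in order, maintaining that the columns of $\Phi^{(l-1)}$ span $\mathcal S_l$. If the linear columns of $\Phi^{(l)}$ do not span $\mathcal S_l$, choose a unit vector $v\in E_l$ with $\Phi^{(l)}v=0$, and make two moves along line segments:

1. Move $W^{(l+1)}$ to $(I-vv^\top)W^{(l+1)}$. No preactivation changes.
2. Move $W^{(l)}$ to $W^{(l)}+wv^\top$, where $w$ is small and $\Phi^{(l-1)}w$ is outside the span of the linear columns of $\Phi^{(l)}$. Only these columns change, since now $v^\top W^{(l+1)}=0$. They remain positive, and their rank increases by one.

After finitely many repetitions, the linear columns span $\mathcal S_l$, and hence the columns of $\Phi^{(l)}$ span $\mathcal S_{l+1}$.

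The whole path lies in $\Theta$ and preserves $\hat Y$ and all outputs of free units. Its end point $\theta'$ satisfies $L_t(\theta')=L_0(\theta)$. Since $\theta$ is a trap, $\theta'$ is a local minimum. Proposition 2 gives $L(\theta)=L(\theta')=L_t(\theta')=L_0(\theta)$. □

## Appendix B: Proofs for the Counterexamples

Throughout this appendix, the assumptions of theorem 2 hold. Subscripts on $x$ denote coordinates, and $e_i$ is the $i$th coordinate vector. The positive constants $c,C$ do not depend on the scales $\delta,\kappa$ introduced below.

Let $F$ be the set of free units, and let $o$ be the output. Call the inputs and the free units *sources*, and call the free units and $o$ *sinks*. For a source $i$ and a sink $k$ in a later layer, let $T_{i,k}(\theta)$ be the sum of the weight products over all paths from $i$ to $k$ whose interior nodes are linear units. Any such array $T$ defines a function $f_T$ by

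$$z_k:=\sum_iT_{i,k}\phi_i,\qquad \phi_k:=\max(0,z_k)\ \ (k\in F),\qquad f_T:=z_o,$$

where $\phi_i:=x_i$ for an input $i$. The network computes $f_{T(\theta)}(x)$ whenever its linear units are positive at $x$.

Let $T^{(l)}$ be the block of $T$ with sources before layer $l$ and sinks after it. Splitting paths at layer $l$ gives

$$T^{(l)}(\theta)=A^{(l)}(\theta)B^{(l)}(\theta),\qquad A^{(l)}\in\mathbb R^{p_l\times n_l},\quad B^{(l)}\in\mathbb R^{n_l\times q_l}. \tag{B.1}$$

A point $x$ is *regular* if $z_k(x)\ne0$ for all $k\in F$. If $z_k$ is the only free preactivation that vanishes at $(x,T)$, then near this pair,

$$f_T=g_T+\gamma(T)\max(0,z_k). \tag{B.2}$$

Here, $g_T$ and $z_k$ are linear in $x$ and polynomial in $T$. We call the polynomial $\gamma$ the *gain*. Finally, let $J$ be the set of all sources except input $4$ and the free units of layer $H$.

Lemma 1 provides one network that serves for all three counterexamples.

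**Lemma 1.** *There are a bounded, relatively open set $\Omega\subset\{x:x_1=1\}$ and weights $\theta^*$, with $T^*:=T(\theta^*)$, that have the following properties.*

*a. The linear units are positive on $\Omega$. Row 4 of $W^{(1)}$ is zero, and the output is the sum of the free units of layer $H$. Moreover, $T^*_{3,k}<0$ for all $k\in F$, and $T^*_{k,\omega}\ne0$ for every free unit $\omega$ of layer $H$ and every earlier free unit $k$.*

*b. There is a point $x^0$ with $x^0_4=0$ and $x^0\pm e_4\in\Omega$ at which all free preactivations are negative.*

*c. The sources are linearly independent as functions on the regular points of $\Omega$. Those in $J$ are independent on a finite set $\mathcal X_0\subset\Omega$ of regular points at which $x_4=0$ and the free preactivations of layer $H$ are negative.*

*d. For each $k\in F$, there is a finite set $\mathcal X_k\subset\Omega$ with $\mathcal X_k+e_4\subset\Omega$. At its points, $z_k$ is the only vanishing free preactivation, and both $\partial z_k/\partial x_3$ and the gain are nonzero. The vectors of values of the earlier sources at these points span the orthogonal complement of column $k$ of $T^*$.*

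*e. If $n_l<q_l$ and $n_j\ge\min(n_l,q_j)$ for all $j>l$, then the columns of $B^{(l)}(\theta^*)$ other than $o$ have rank $n_l$. If $n_l<p_l$ and $n_j\ge\min(n_l,p_j)$ for all $j<l$, then the rows of $A^{(l)}(\theta^*)$ other than $4$ have rank $n_l$.*

*f. Every array $T$ near $T^*$ with $\operatorname{rank}T^{(l)}\le n_l$ for all $l$ equals $T(\theta)$ for some $\theta$ whose linear units are positive on $\Omega$.*

**Proof.** *Step 1: An arrangement of hyperplanes.* Let $N:=|F|$, and number the free units by distinct $\nu_k\in\{1,\dots,N\}$. Define

$$\zeta_k(x):=\begin{cases}2\nu_kx_2-\nu_k^2x_1-x_3&\text{if $k$ is before layer $H$},\\(N^2+\nu_k)x_1-x_3&\text{if $k$ is in layer $H$}.\end{cases}$$

Set $x_1=1$, and view the zero sets in the $(x_2,x_3)$ plane. Those of the first kind are tangents to a parabola. Two of them meet at $((\nu_i+\nu_k)/2,\nu_i\nu_k)$, which is below all the horizontal lines of the second kind. All forms are negative at $x^0:=(1,0,N^2+N+1,0,\dots,0)$.

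Suppose for now that $z_k=\zeta_k$ for all $k\in F$. The sources are independent because their break lines are distinct. Each tangent has positive slope and so enters the region $x_3>N^2+N$. Hence the sources in $J$ are independent on the part of this region where $x_4=0$. Choose finite sets of regular points that witness these two facts, the second being $\mathcal X_0$.

Next, restrict to $\zeta_k=0$. If $k$ is before layer $H$, restrict also to $x_3<N^2+1$, where all free units of layer $H$ are active. On this set, $x_2$ ranges over an open interval in which the earlier free units have distinct breakpoints, and $x_4,\dots,x_{d_x}$ are unconstrained. Therefore, the earlier sources other than $x_3$ are independent on it. Choose a finite witness set $\mathcal X_k$ at which no other form vanishes. Let $\Omega$ contain all the chosen points and their translates by $\pm e_4$.

*Step 2: A base network.* Let the linear units of each layer compute $x_1$, $Rx_1+x_2$, $Rx_1+x_3$, and copies of $x_1$, with $R$ so large that all are positive on the closure of $\Omega$. Let each free unit compute $\zeta_k$ from the previous layer's linear units, or from the input. Let the output be the sum of the free units of layer $H$. Call these weights $\theta^0$.

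*Step 3: A generic perturbation.* Let $\mathcal A$ be the affine space of weights in which row 4 of $W^{(1)}$ is zero and $W^{(H+1)}$ is as in $\theta^0$.

The gains at the sets $\mathcal X_k$, with the activation patterns of $\theta^0$, are nonzero polynomials on $\mathcal A$. So are the entries $T_{k,\omega}$ in part a. Indeed, the gain is $1$ for $k$ in layer $H$. For an earlier $k$, a single path of unit weights from $k$ to $\omega$ through linear units makes both quantities equal to $1$.

Each assertion in part e also holds outside the zero set of a nonzero polynomial on $\mathcal A$. For the first, choose $n_l$ of the $q_l-1$ later free units. Join each linear unit of layer $l$ to its own chosen unit by a path of unit weights through linear units. At most $\min(n_l,q_j)$ paths pass through layer $j$, so they can be disjoint. With all other hidden weights zero, $B^{(l)}$ has an identity submatrix. For the second assertion, use $n_l$ of the $p_l-1$ earlier sources other than input 4 in the same way.

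Choose $\theta^*\in\mathcal A$ close to $\theta^0$ and outside all these zero sets. Shift each point of $\mathcal X_k$ slightly in $x_3$ so that $z_k$ vanishes there. Strict signs and linear independence persist, which proves parts a to e.

*Step 4: Realization.* It suffices to prove part f for $T$ near $T(\theta^0)$ and then to take $\theta^*$ close enough to $\theta^0$. Let $U_l$ be the column space of $T^{(l)}$. Regard its vectors as linear combinations of the sources before layer $l$, and call a vector positive if that combination is positive on the closure of $\Omega$.

If at least three free units come after layer $l$, then $x_1$ is a combination of their forms $\zeta_k$. This is because they include either two parallel lines or three pairwise nonparallel lines with no common point. The same combination of columns of $T^{(l)}$ is a positive vector in $U_l$. Otherwise $\dim U_l\le q_l\le3$, and we enlarge $U_l$ by a positive vector of $U_{l-1}$, or by $x_1$ if $l=1$. In both cases, $\dim U_l\le n_l$, and $U_l$ is spanned by $n_l$ positive vectors.

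Deleting the entries for the free units of layer $l-1$ maps $U_l$ into $U_{l-1}$. It also maps into $U_{l-1}$ the column of $T$ of each sink in layer $l$. By induction on $l$, we can therefore choose $W^{(l)}$ so that the linear units compute these spanning vectors and the sinks compute their columns of $T$. □

Call $T$ *normalized* if $T_{3,k}=T^*_{3,k}$ for all $k\in F$. If all $T_{3,k}<0$, set $\lambda_k:=T_{3,k}/T^*_{3,k}$ on $F$, and set $\lambda:=1$ on the inputs and the output. Then

$$\bar T_{i,k}:=\lambda_iT_{i,k}/\lambda_k \tag{B.3}$$

is normalized, defines the same function as $T$, and has the same block ranks.

Lemma 2 shows that finitely many samples control a normalized array.

**Lemma 2.** *There is a finite set $\mathcal X\subset\Omega$ of regular points, on which every free unit changes sign, such that for all normalized $T$ near $T^*$,*

$$\sum_{x\in\mathcal X}\big(f_T(x)-f_{T^*}(x)\big)^2\ge c\,\|T-T^*\|^2.$$

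**Proof.** Let $\dot T$ be a direction with $\dot T_{3,k}=0$ for all $k\in F$, along which the derivative of $f_T(x)$ at $T^*$ vanishes for every regular $x\in\Omega$. We show that $\dot T=0$.

Fix $x\in\mathcal X_k$. Approaching $x$ from both sides in equation B.2 shows that the derivative of $\gamma(T)z_k(x)$ vanishes. Since $z_k(x)=0$ and $\gamma\ne0$ at $T^*$, we obtain $\dot z_k(x)=0$.

Proceed by induction on the layer of $k$. If the columns of $\dot T$ for earlier layers vanish, then $\dot z_k(x)=\sum_i\dot T_{i,k}\phi_i(x)$. By lemma 1d, column $k$ of $\dot T$ is a multiple of column $k$ of $T^*$. The multiple is zero because $\dot T_{3,k}=0$. Finally, column $o$ vanishes by lemma 1c.

Thus, finitely many regular points give an evaluation map with an injective differential, which implies the inequality. Add to them a regular point on each side of a point of each $\mathcal X_k$. □

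Every data set below contains the two *main samples* $(x^0\pm e_4,\pm1)$. For $T$ near $T^*$, all free units are inactive on them, so their predictions differ by $2T_{4,o}$. Their contribution to the loss is therefore

$$\tfrac12(\hat y_+-1)^2+\tfrac12(\hat y_-+1)^2\ \ge\ 1-2T_{4,o}, \tag{B.4}$$

and it equals $1$ at $T^*$. All inputs will be positive multiples of points of $\Omega$, so that $\theta^*\in\Theta$.

**B.1 Proof of Theorem 2i.** Let $l$ be the last layer that is not backward wide. By lemma 1e and equation B.1, for $\theta$ near $\theta^*$, row 4 of $A^{(l)}$ has norm at most $C\|T_{4,F}\|$. Hence

$$|T_{4,o}|\le C\,\|T_{4,F}\|\,\|B^{(l)}_{\cdot,o}\|. \tag{B.5}$$

The last factor vanishes at $\theta^*$, because the output reads no linear unit there.

For each $k\in F$, pick $x^k\in\mathcal X_k$. Since $\theta^*$ ignores $x_4$, the point $x^k+e_4$ has the same preactivations as $x^k$. For each $x\in\{x^k,x^k+e_4\}$, add the five samples

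$$\Big(\delta(x+jhe_3),\ \ \delta f_{T^*}(x+jhe_3)-\delta s\,b_j\Big),\qquad j=-2,\dots,2.$$

Here, $h>0$ is small and fixed, $s$ is the sign of the gain, and $(b_{-2},\dots,b_2):=(\frac12,-1,1,-1,\frac12)$.

The weights $b_j$ annihilate affine functions of $j$. Moreover, $\sum_jb_j|y+jy'|=|y|$ whenever $|y|\le|y'|$. By equation B.2, for $T$ near $T^*$,

$$s\sum_jb_jf_T(x+jhe_3)=\tfrac12|\gamma(T)|\,|z_k(x)|.$$

The residuals of the five samples at $\theta^*$ are $\delta sb_j$. By convexity of the square, their loss exceeds its value at $\theta^*$ by at least $c\delta^2|z_k(x)|$.

The difference $z_k(x^k+e_4)-z_k(x^k)$ equals $T_{4,k}$ up to an error of at most $C\sum_i|T_{4,i}|$, where $i$ runs over the earlier free units. Induction over the layers gives

$$\|T_{4,F}\|\le C\sum_{k\in F}\big(|z_k(x^k)|+|z_k(x^k+e_4)|\big).$$

Together with equations B.4 and B.5, this yields

$$L(\theta)-L(\theta^*)\ge\big(c\delta^2-C\|B^{(l)}_{\cdot,o}(\theta)\|\big)\|T_{4,F}(\theta)\|,$$

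which is nonnegative near $\theta^*$. Thus $\theta^*$ is a local minimum for every $\delta>0$, and every free unit changes sign on the data.

Both $L(\theta^*)$ and $\frac12\|Y\|^2$ equal $1+O(\delta^2)$, while the linear predictor $x\mapsto x_4$ has loss $O(\delta^2)$. For small $\delta$, the minimum is $\varepsilon$-poor. □

**B.2 Proof of Theorems 2ii and 2iii.** We first establish the inequality

$$|T_{4,o}|\le C\,\|T_{4,F}\|\,\|T_{J,o}\|. \tag{B.6}$$

*Case 1: Some layer is neither forward wide nor backward wide.* Among such layers, choose $l$ with the smallest $n_l$. Every layer $j$ has $n_j\ge\min(n_l,p_j,q_j)$. Also, $p_j>n_l$ for $j>l$, and $q_j>n_l$ for $j<l$. Both assertions of lemma 1e therefore apply. The block $T^{*(l)}$ thus has an invertible $n_l\times n_l$ submatrix with rows $J'\subseteq J$ and columns $F'\subseteq F$. Every array $T$ near $T^*$ with $\operatorname{rank}T^{(l)}\le n_l$ then satisfies

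$$T_{4,o}=T_{4,F'}\,(T_{J',F'})^{-1}\,T_{J',o}.$$

This proves equation B.6 for all such arrays.

*Case 2: The hypothesis of part ii holds, but case 1 does not.* Let $l$ be the last layer that is not backward wide, and let $l'$ be the first that is not forward wide. As shown in the proof of theorem 1iii, layers $1,\dots,l$ are forward wide, so $l<l'$. Hence

$$T_{4,o}=A^{(l)}_{4,\cdot}\,M\,B^{(l')}_{\cdot,o},$$

where $M$ is the product of the weight blocks between the linear units of layers $l$ through $l'$. For $\theta$ near $\theta^*$, lemma 1e gives $\|A^{(l)}_{4,\cdot}\|\le C\|T_{4,F}\|$ and $\|B^{(l')}_{\cdot,o}\|\le C\|T_{J,o}\|$. This proves equation B.6 for $T(\theta)$, and hence for $\bar T(\theta)$, with $\theta$ near $\theta^*$.

*The data set.* To the main samples, add $(\delta x,\delta f_{T^*}(x))$ for $x\in\mathcal X$ and $(\kappa x,0)$ for $x\in\mathcal X_0$. Write $\mathcal L(T)$ for the loss of $f_T$. The array $T^*$ fits all added samples exactly, so $\mathcal L(T^*)=1$.

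For normalized $T$ near $T^*$, put $\alpha:=\|T-T^*\|$ and $\beta:=\|T_{J,o}\|$. On $\mathcal X_0$, we have $f_T=\sum_{i\in J}T_{i,o}\phi_i$. By lemma 1c, these samples contribute at least $c\kappa^2\beta^2$. Also, $\|T_{4,F}\|\le\alpha$ because $T^*_{4,F}=0$. Wherever equation B.6 holds, lemma 2 and equation B.4 give

$$\mathcal L(T)\ \ge\ 1-C\alpha\beta+c\delta^2\alpha^2+c\kappa^2\beta^2\ \ge\ 1+\tfrac12c\delta^2\alpha^2, \tag{B.7}$$

provided that $\kappa\delta$ is large enough. Since $L(\theta)=\mathcal L(\bar T(\theta))$ near $\theta^*$, the point $\theta^*$ is a differentiable local minimum in both cases.

The predictor $x\mapsto x_4$ has loss $O(\delta^2)$, and $\frac12\|Y\|^2=1+O(\delta^2)$, uniformly in $\kappa$. Choosing $\delta$ small and then $\kappa$ large proves part ii.

*The trap.* Assume case 1. Let $\mathcal R$ be the compact set of normalized arrays with $\|T-T^*\|\le\eta$ and $\operatorname{rank}T^{(j)}\le n_j$ for all $j$. Take $\eta$ so small that the following hold throughout $\mathcal R$:

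- Equation B.7 and lemma 1f apply.
- The free preactivations keep their strict signs on the data.
- The entries $T_{\omega,o}$ and $T_{k,\omega}$, for $k$ and $\omega$ as in lemma 1a, are nonzero.

Now replace the data set by any sufficiently close one. By equation B.7 and uniform continuity, the minimum $\mu$ of $\mathcal L$ on $\mathcal R$ is close to $1$ and is attained only where $\|T-T^*\|<\eta$. Let $\mathcal O$ be the set of $\theta\in\Theta$ for which $\bar T(\theta)$ is defined and is one of these minimizers. This set is nonempty by lemma 1f.

By equation B.1, every $\theta$ near $\mathcal O$ has $\bar T(\theta)\in\mathcal R$. Hence $L(\theta)\ge\mu$ there, with equality only on $\mathcal O$. So $\mathcal O$ consists of differentiable local minima and is open in the level set $\{\theta\in\Theta:L(\theta)=\mu\}$.

The set $\mathcal O$ is also closed in $\Theta$. Along a convergent sequence in $\mathcal O$, the array $T$ is bounded. Equation B.3 gives

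$$\lambda_\omega=\bar T_{\omega,o}/T_{\omega,o},\qquad \lambda_k=\lambda_\omega\bar T_{k,\omega}/T_{k,\omega}.$$

All the scales therefore stay away from zero, and $\bar T$ is defined and continuous at the limit.

Consequently, a path of constant loss in $\Theta$ cannot leave $\mathcal O$, and every point of $\mathcal O$ is a trap. The strict inequalities in equation 2.2 persist for nearby data, with $x\mapsto x_4$ still witnessing the second one. This proves part iii. □

**B.3 Proofs of Proposition 1 and the Corollaries.** At constant width $d$, with $N$ free units and $d_y=1$, all layers are backward wide exactly when $N\le d-1$. All layers are forward wide exactly when $N\le d-d_x$. After permuting the units within each layer, proposition 1 follows from theorems 1i and 2ii.

In corollary 1, $n_l=d-1$, $p_l=d_x+l-1$, and $q_l=H-l+1$. Layer $l$ fails to be backward wide exactly when $l\le H-d+1$, and fails to be forward wide exactly when $l\ge d-d_x+1$. Theorems 1 and 2 give both thresholds.

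In corollary 2, $(p_1,p_2)=(4,5)$ and $q_1=5$. Both layers are forward wide, and the first is not backward wide. Theorems 1ii and 2i apply. □
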